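# A Short Proof of Local Unbiasedness for Adaptive Tests of a Multivariate Null

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests that choose a norm from the data let an investigator screen many associations without guessing the form of the alternative. The main guarantee for the adaptive test of Elder, Carone, Gilbert and Luedtke is that its limiting power against local alternatives strictly exceeds its level. The usual proofs rest on the Brunn–Minkowski inequality or Prékopa's theorem, followed by an analysis of equality. We give a self-contained proof that uses neither. By the triangle inequality, a shift multiplies the Gaussian probability of a symmetric convex set by at most $2^d$. Rotating two independent observations shows that the best such factor is at most its own square root, and the same rotation gives strictness. We also determine exactly which local alternatives are detected when the acceptance region is unbounded.

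## 1 Introduction

When many covariates may be related to an outcome, an analysis often begins by testing whether a vector $\psi$ of association measures is zero. The procedure of [Manuscript], developed further in [Elder et al.], evaluates a performance metric $\Gamma$ at an estimate of $\psi$ and of its covariance. It rejects when the result is small relative to a Gaussian reference distribution. The main result of both versions, their Theorem 2, is that the limiting power against alternatives of order $n^{-1/2}$ is greater than the level $\alpha$. The difficulty lies in showing that a shift strictly lowers the Gaussian probability of a bounded symmetric convex acceptance region.

The study of such shifts goes back to [Anderson], who applied the Brunn–Minkowski inequality to each level set of the density. The manuscript quotes this theorem and checks its criterion for strictness by a further geometric argument. See [Lewandowski et al.] for more on strictness. A shorter route uses the theorem of [Prékopa] that marginals of log-concave functions are log-concave. Its elementary proofs combine induction on the dimension with a one-dimensional transportation or symmetrization argument [Saumard and Wellner, Section 3.1.3]. From that theorem, a mixture representation and a monotonicity rule for ratios, [Pinelis] obtained sharp bounds that include the strict inequality. Each route thus establishes a general concavity theorem first and then treats strictness by other means.

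In this article one identity does both jobs. The identity is the Gaussian form of the rotation in Brascamp and Lieb's symmetrization proof, presented in [Simon] and [Saumard and Wellner]. Comparing an optimal constant with its square is also a known device, familiar from Ball's doubling argument for Brascamp–Lieb inequalities (see [Bennett et al.]). Related ideas appear in work on Gaussian correlation [Schechtman et al., Milman, Nakamura and Tsuji]. The part we have not seen elsewhere is that a nearest-point estimate lets doubling prove the shift inequality directly in $\mathbb R^d$, after which the parallelogram law makes it strict. The inequality itself is classical.

Section 2 gives three examples, Section 3 defines the test, and Section 4 states the results. Section 5 compares the argument with earlier ones. The proofs are in the Appendix, where Lemmas 3 and 4 and Section 6.3 form the complete proof of the main theorem.

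## 2 Working Examples

Throughout, $0<\alpha<1$, $|\cdot|$ is the Euclidean norm, and $\xi$ is a standard normal vector in $\mathbb R^d$ with density $\phi$. A performance metric is a function $\Gamma(x,S)$ of a vector $x$ and a covariance matrix $S$.

The first example is the intended application. The other two explain the hypotheses of the theorem. In those two, $d=2$ and $\hat\psi$ is the mean of $n$ independent $N(\psi,I)$ observations.

### 2.1 Acceptance Rate

For a norm $\|\cdot\|$, let $\rho(S)$ be a fixed quantile of $\|S^{1/2}\xi\|$, and set
$$\Gamma(x,S)=\Pr\{\|S^{1/2}\xi+x\|\le\rho(S)\}.$$
The adaptive test uses the minimum of such metrics over several norms.

### 2.2 A Metric That Ignores a Coordinate

Take $\Gamma(x,S)=e^{-|x_1|}$ and the covariance estimator $\hat\Sigma=I$.

### 2.3 A Metric With a Plateau

Choose $R$ with $\Pr(|\xi|>R)<\alpha-\alpha^2$, and take
$$\Gamma(x,S)=\exp\Big\{-(|x|-R)_+-\sum_{j=1}^2|S_{jj}-1|\,|x_j|\Big\}.$$
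Let $\hat\Sigma=I+n^{-1}e_Je_J^\top$, where $e_1,e_2$ are the coordinate vectors and $J$ minimizes $|\hat\psi_j|$.

## 3 Testing Procedure

Let $\hat\psi$ estimate $\psi=\Psi(P)\in\mathbb R^d$, and let $\hat\Sigma$ estimate its asymptotic covariance matrix $\Sigma$. As in the source, $d$ is fixed and $\Sigma$ is positive definite. Write $\hat t=\sqrt n\,\hat\psi$ and $Z=\Sigma^{1/2}\xi$.

Let $F_S$ be the distribution function of $\Gamma(S^{1/2}\xi,S)$, and let $q(S)=\inf\{t:F_S(t)\ge\alpha\}$. The test of $H_0:\psi=0$ is
$$\text{reject }H_0\text{ if }\ \Gamma(\hat t,\hat\Sigma)\le q(\hat\Sigma).\tag{1}$$
Its limiting critical value and closed limiting acceptance region are
$$c=q(\Sigma),\qquad A=\{x:\Gamma(x,\Sigma)\ge c\}.$$

## 4 Theoretical Results

We keep the manuscript's numbering of conditions and theorems.

### 4.1 Consistency under Fixed Alternatives

This result is included for completeness. It uses three conditions.

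1. $\Gamma(x,S)$ is non-negative and jointly continuous for $x\in\mathbb R^d$ and $S$ in a neighborhood of $\Sigma$.
2. $\Pr\{\Gamma(Z,\Sigma)=0\}=0$.
3. $E\,\Gamma(\hat t,\hat\Sigma)\to0$ under the fixed alternative considered.

**Theorem 1.** *At a fixed alternative where $\hat\Sigma$ is consistent and conditions 1–3 hold, the rejection probability of (1) tends to one.*

### 4.2 Local Unbiasedness

Let $P_n$ be local alternatives with $\sqrt n\,\Psi(P_n)\to h$. Regularity of $\hat\psi$ and consistency of $\hat\Sigma$ are used only through
$$\hat t\xrightarrow{d}Z+h\quad\text{and}\quad\hat\Sigma\xrightarrow{p}\Sigma\qquad\text{under }P_n.\tag{2}$$
For contiguous alternatives, consistency of $\hat\Sigma$ under the null suffices. The shape conditions are:

4. $\{x:\Gamma(x,\Sigma)\ge k\}$ is convex for every $k$.
5. $\Gamma(-x,\Sigma)=\Gamma(x,\Sigma)$ for every $x$.

In place of condition 2 we use its analogue at the critical value:

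2′. $\Pr\{\Gamma(Z,\Sigma)=c\}=0$.

**Theorem 2.** *Assume (2) and conditions 1, 2′, 4 and 5. The rejection probability of (1) under $P_n$ converges to $\pi(h)=\Pr(Z+h\notin A)$, and $\pi(0)=\alpha$. Moreover:*

*(a) If $A$ is bounded, then $\pi(h)>\alpha$ for every $h\ne0$.*

*(b) Whether or not $A$ is bounded, $\pi(h)>\alpha$ unless $\mathbb Rh\subset A$, in which case $\pi(h)=\alpha$.*

Part (a) is the main theorem of the source, and part (b) extends it.

The hypotheses call for a comment. The manuscript's statement lists only conditions 1, 2, 4 and 5. Its proof also uses that $\Gamma(Z,\Sigma)$ has no atoms (its Lemma 4) and that $A$ is bounded (its Lemma 13). The later statement in [Elder et al.] supplies both through its conditions C2 and C3. Neither can simply be omitted, since Examples 2.2 and 2.3 are counterexamples to the shorter statement (Section 6.6). Our hypotheses are weaker than those used in the manuscript's proof and those stated in the later version.

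## 5 Discussion

The simplification is concentrated in Lemma 4. Its ingredients are the triangle inequality, an affine change of variables, rotation invariance of the normal law, and the parallelogram law. It replaces the Brunn–Minkowski inequality, the decomposition into level sets, Anderson's equality criterion and the verification of that criterion. Compared with the route through Prékopa's theorem, it needs no induction on dimension, no one-dimensional integral inequality, no transport map and no differentiation.

The argument is specific to the normal law, which is the only case the test requires. It does not give Anderson's theorem for general unimodal densities or the quantitative bounds of [Pinelis]. It does give two other facts for which the manuscript relies on convexity theorems: power increases along rays, and the acceptance rate metric is unimodal (Section 6.6).

## 6 Appendix

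We begin with the estimated critical value.

**Lemma 3.** *Under condition 1, $q$ is continuous at $\Sigma$.*

*Proof.* By definition, $F_\Sigma(s)<\alpha\le F_\Sigma(c)$ for $s<c$. We claim that $F_\Sigma(t)>\alpha$ for $t>c$. This is clear if $F_\Sigma(t)=1$. Otherwise $\Gamma(\cdot,\Sigma)$ takes a value at most $c$ and a value above $t$. The open set $\{x:c<\Gamma(x,\Sigma)<t\}$ is then nonempty, so $F_\Sigma(t)>F_\Sigma(c)$.

If $S_k\to\Sigma$, then $\Gamma(S_k^{1/2}\xi,S_k)\to\Gamma(Z,\Sigma)$ pointwise, and hence in distribution. For continuity points $s<c<t$ of $F_\Sigma$, eventually $F_{S_k}(s)<\alpha<F_{S_k}(t)$, so $s\le q(S_k)\le t$. Such $s$ and $t$ exist arbitrarily near $c$. □

### 6.1 Proof of Theorem 1 (Test Consistency)

Conditions 1 and 2 give $F_\Sigma(0)=0$, so $c>0$. By condition 3, Markov's inequality and Lemma 3, $\Gamma(\hat t,\hat\Sigma)-q(\hat\Sigma)$ converges in probability to $-c<0$. □

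### 6.2 Shifts of a Symmetric Convex Set

Let $\mathcal C$ be the class of compact convex sets $C=-C$ in $\mathbb R^d$, including the empty set. For a Borel set $C$, write
$$g_C(h)=\Pr(\xi+h\in C)=\int_C\phi(x-h)\,dx.$$

**Lemma 4.** *For $C\in\mathcal C$ and $h\in\mathbb R^d$, we have $g_C(h)\le g_C(0)$. The inequality is strict if $C$ has nonempty interior and $h\ne0$.*

*Proof.* **A crude bound.** Suppose $C$ is nonempty, and let $p$ be a point of $C$ nearest to $h$. For $x\in C$, symmetry and convexity give $(x-p)/2\in C$. Also
$$|x-p|\le|x-h|+|h-p|\le2|x-h|.$$
Therefore
$$g_C(h)\le\int_C\phi\Big(\frac{x-p}{2}\Big)dx=2^d\int_{(C-p)/2}\phi(y)\,dy\le2^dg_C(0).$$
So there is a least constant $K\in[1,2^d]$ such that $g_C(h)\le Kg_C(0)$ for all $C\in\mathcal C$ and all $h$.

**The constant is one.** For $u\in\mathbb R^d$, set
$$C_u=\{v:\ v+u\in\sqrt2\,C\ \text{ and }\ v-u\in\sqrt2\,C\}.$$
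This set is compact and convex. Replacing $v$ by $-v$ exchanges its two constraints, so $C_u\in\mathcal C$.

Let $U,V$ be independent standard normal vectors. Then $(V+U)/\sqrt2$ and $(V-U)/\sqrt2$ are also independent standard normal vectors. After adding $h$, both lie in $C$ exactly when $V+\sqrt2h\in C_U$. Hence
$$g_C(h)^2=E\,g_{C_U}(\sqrt2\,h).\tag{3}$$
Using (3) at $h$ and at $0$,
$$g_C(h)^2\le K\,E\,g_{C_U}(0)=K\,g_C(0)^2.$$
Minimality of $K$ gives $K\le\sqrt K$, so $K=1$.

**Strictness.** Suppose $h\neq 0$ and $C$ has nonempty interior, so that $0$ is an interior point. Let $w$ be a point of $\sqrt2\,C$ of greatest length. For $v\in C_u$, the parallelogram law gives
$$|u|^2+|v|^2=\tfrac12\big(|v+u|^2+|v-u|^2\big)\le|w|^2.$$
Consider the open set
$$O=\{u\in\operatorname{int}(\sqrt2\,C):\ |u|^2>|w|^2-|h|^2/2\}.$$
It contains $\lambda w$ for $\lambda<1$ close to $1$, so $\Pr(U\in O)>0$.

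For $u\in O$, the set $C_u$ is a neighborhood of $0$, and each $v\in C_u$ satisfies $|v|<|h|/\sqrt2<|v-\sqrt2h|$. Thus $\phi(v-\sqrt2h)<\phi(v)$ on $C_u$, and $g_{C_u}(\sqrt2h)<g_{C_u}(0)$. For every other $u$ the weak inequality holds because $K=1$. Taking expectations in (3) gives $g_C(h)^2<g_C(0)^2$. □

### 6.3 Proof of Theorem 2 (Limiting Power and Part (a))

By the definition of $c$,
$$\Pr\{\Gamma(Z,\Sigma)<c\}\le\alpha\le\Pr\{\Gamma(Z,\Sigma)\le c\}.$$
Condition 2′ makes both probabilities equal to $\alpha$. So $\pi(0)=\alpha$, and the open subset $\{x:\Gamma(x,\Sigma)>c\}$ of $A$ is nonempty.

By (2), Lemma 3, Slutsky's lemma and the continuous mapping theorem,
$$\Gamma(\hat t,\hat\Sigma)-q(\hat\Sigma)\xrightarrow{d}\Gamma(Z+h,\Sigma)-c.$$
The limit has no atom at zero, because the laws of $Z+h$ and $Z$ have the same null sets. The rejection probability therefore converges to $\pi(h)$.

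Put $C=\Sigma^{-1/2}A$ and $b=\Sigma^{-1/2}h$. The set $C$ has nonempty interior, and it is closed, convex and symmetric by conditions 1, 4 and 5. If $A$ is bounded and $h\ne0$, Lemma 4 gives
$$\pi(h)=1-g_C(b)>1-g_C(0)=\alpha.\qquad\square$$

### 6.4 Unbounded Acceptance Regions (Part (b))

Keep $C$ and $b$ as above. By convexity, $L=\{x:\mathbb Rx\subset C\}$ is a subspace. For $x\in C$ and $l\in L$,
$$x+l=\lim_{\varepsilon\downarrow0}\{(1-\varepsilon)x+\varepsilon(l/\varepsilon)\}\in C.$$
So $x\in C$ if and only if $\Pi x\in C'$, where $\Pi$ is the orthogonal projection onto $L^\perp$ and $C'=C\cap L^\perp$.

The set $C'$ is bounded. Otherwise there are $x_k\in C'$ with $|x_k|\to\infty$ and $x_k/|x_k|\to e$. Then $se=\lim sx_k/|x_k|\in C$ for every real $s$, which puts the unit vector $e$ in $L\cap L^\perp$, a contradiction.

Since $\Pi\xi$ is standard normal in $L^\perp$, we have $g_C(b)=g_{C'}(\Pi b)$, with the right side computed in $L^\perp$. If $\mathbb Rh\subset A$, then $\Pi b=0$ and $\pi(h)=\alpha$. Otherwise $\Pi b\ne0$, and Lemma 4 applied in $L^\perp$ gives $\pi(h)>\alpha$. □

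### 6.5 Extension from $\Gamma$ to $\Gamma^*$

Let $\Gamma^*=\min_{j\le k}\Gamma_j$ be the adaptive metric, with small values leading to rejection as in (1). Under the hypotheses of Theorem 2 of [Elder et al.]:

- each $\Gamma_j$ satisfies conditions 1, 4 and 5;
- each $\Gamma_j(Z,\Sigma)$ has no atoms;
- some $\Gamma_j(x,\Sigma)$ tends to $0$ as $|x|\to\infty$.

A finite minimum preserves conditions 1 and 5. It preserves condition 4 because intersections of convex sets are convex. Since $\{\Gamma^*=t\}\subset\bigcup_j\{\Gamma_j=t\}$, the variable $\Gamma^*(Z,\Sigma)$ has no atoms. Thus condition 2′ holds and $c>0$. Finally, $\Gamma^*(x,\Sigma)\to0$ as $|x|\to\infty$, so $A$ is bounded. Theorem 2(a) therefore applies to $\Gamma^*$.

### 6.6 Proofs for the Working Examples

Nothing above depends on this section.

**Example 2.1 and monotone power.** Let $C\in\mathcal C$ have nonempty interior. In the derivation of (3), replace $U$ by $U+\sqrt2m$. Since $g_C$ is even and $\Pr(U+\sqrt2m\in O)>0$, for $h\ne0$ we obtain
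$$g_C(m+h)\,g_C(m-h)=E\,g_{C_{U+\sqrt2m}}(\sqrt2h)<E\,g_{C_{U+\sqrt2m}}(0)=g_C(m)^2.$$
The continuous even function $\log g_C$ is therefore strictly concave.

Taking $C=\{y:\|\Sigma^{1/2}y\|\le\rho(\Sigma)\}$ verifies conditions 4 and 5 for the acceptance rate. Taking $C=\Sigma^{-1/2}A$ shows that, in Theorem 2(a), $\pi(sh)$ is strictly increasing in $s\ge0$.

**Example 2.2.** Conditions 1, 2, 2′, 4 and 5 hold, and $A$ is an unbounded strip. At $\psi=(0,1)/\sqrt n$, the first coordinate of $\hat t$ has its null distribution. The power is exactly $\alpha$ for every $n$.

**Example 2.3.** The metric is positive and continuous, and it is even and log-concave in $x$. It is at most $\min(1,e^{R-|x|})$. Hence conditions 1–5 hold. Here $c=1$ and $A$ is the disc of radius $R$, but condition 2′ fails.

Define $z$ by $\Pr(|\xi_1|\ge z)=\alpha$. For $S=I+n^{-1}e_je_j^\top$, we have $\Gamma(S^{1/2}\xi,S)\le e^{-|\xi_j|/n}$, so $q(S)\le e^{-z/n}$. If $|\hat t|\le R$, then $\Gamma(\hat t,\hat\Sigma)=e^{-|\hat t_J|/n}$. Rejection therefore requires $|\hat t|>R$ or $\min_j|\hat t_j|\ge z$. At $\psi=h/\sqrt n$, the power is at most
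$$\Pr(|\xi+h|>R)+\Pr\big(\min_j|\xi_j+h_j|\ge z\big).$$
This bound is continuous in $h$ and does not depend on $n$. At $h=0$ it equals $\Pr(|\xi|>R)+\alpha^2<\alpha$. For all sufficiently small $h\ne0$, the power thus stays below $\alpha$ for every $n$. □

## References

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6:170–176, 1955.

J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17:1343–1415, 2008.

A. Elder, M. Carone, P. Gilbert, and A. Luedtke. A general adaptive framework for multivariate point null testing. arXiv:2203.01897, 2022.

M. Lewandowski, M. Ryznar, and T. Żak. Anderson inequality is strict for Gaussian and stable measures. *Proc. Amer. Math. Soc.* 123:3875–3880, 1995.

Manuscript. The untitled source paper on adaptive tests of association, evidently an earlier version of [Elder et al.].

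E. Milman. Gaussian correlation via inverse Brascamp–Lieb. arXiv:2501.11018, 2025.

S. Nakamura and H. Tsuji. The Gaussian correlation inequality for centered convex sets and the case of equality. arXiv:2504.04337, 2025.

I. Pinelis. Exact lower and upper bounds for shifts of Gaussian measures. arXiv:2205.09266, 2022.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343, 1973.

A. Saumard and J. A. Wellner. Log-concavity and strong log-concavity: a review. *Statistics Surveys* 8:45–114, 2014.

G. Schechtman, T. Schlumprecht, and J. Zinn. On the Gaussian measure of the intersection. *Ann. Probab.* 26:346–357, 1998.

B. Simon. *Convexity: An Analytic Viewpoint*. Cambridge University Press, 2011.
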